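# Limits of controller confidentiality for generic polynomial plants under sensor attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversary who reads and overwrites the sensors can reconstruct the controller's state when the loop is robustly observable. We ask whether the choice of controller can prevent this. We allow all stabilising analytic controllers that satisfy the observability rank condition at the equilibrium and have a nonzero linearised transfer function. We count the states in the region of attraction that no attack can tell apart.

Consider single-input single-output polynomial plants of fixed degree $d\ge2$ and order $n_p\ge2$, with constant input vector, linear output and relative degree one. Almost every such plant falls into one of three cases. If it has an unstable pole or no stable zero, no controller hides anything. If all its poles and zeros are stable, a controller of order $n_p$ hides a continuum of states. Otherwise a controller of order $n_c$ makes at most $n_c/(n_p-1)+1$ states mutually indistinguishable, and this is sharp up to an additive constant when some stable zero is real. The states hidden by our controllers are synchronised with the plant. For multivariable plants with a generic leading term, controllability of the linearised loop from the attack already implies robust observability.

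## I. Introduction

Many stealthy sensor attacks start from the controller's internal state, so it matters whether an adversary can learn it. For linear loops with Gaussian noise, Umsonst and Sandberg [2] showed that the sensor data determine this state asymptotically if and only if the controller has no unstable poles. Chong [1] treated noise-free nonlinear loops in which the adversary can overwrite the sensors but cannot see the actuators. There, a periodic probe breaches confidentiality provided that the loop is *robustly observable*, a notion adapted from [3]. This property is assumed, and defences are left open.

The assumption concerns the plant and the controller together, and the defender chooses the controller. We therefore ask: *given the plant, is there a stabilising controller with states that no sensor attack can tell apart, and how many can there be?* States that never affect the actuator would give a trivial answer, so we require the controller to be observable from its own output. For linear plants there is a classical device. A controller pole placed on a stable plant zero creates a line of states that move the actuator and never show at the sensor [4].

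We show that an arbitrarily small generic nonlinearity can defeat this device, and every analytic redesign as well. For generic single-input polynomial plants, a controller can hide a state only if it carries an exact copy of the plant, which is impossible when the plant has an unstable pole. For generic stable scalar plants of relative degree one, with a real stable zero and an unstable zero, each further indistinguishable state costs $n_p-1$ controller states. A controller of order $n_c$ then hides at best $\log_2n_c+O(1)$ bits.

Generic observability theorems [5], [6] perturb the whole system, so they do not cover a controller chosen after the plant. Universal input theorems [7], [8] and recent one-shot identification results [9] say that a generic experiment succeeds when suitable experiments exist. Here their existence is the issue. It is standard that *state* feedback can make the zero dynamics unobservable [10], but an attacked controller cannot measure the plant. We know of no earlier bound that holds for all controllers. We borrow Sussmann's jet argument [7] in Lemma 1, homogeneous approximation at infinity [11] in Lemma 2, the bracket techniques of [12], [13] in Lemma 5, and internal model control [14] in Section VI-B.

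Section II collects preliminaries and Section III formulates the problem. Sections IV and V treat loops that can and cannot be desynchronised. Section VI contains the main results and Section VII concludes. The lemmas are proved in the Appendix.

## II. Preliminaries

Analytic means real analytic, $|\cdot|$ is the infinity norm, and "almost every" refers to Lebesgue measure. For a monic polynomial $R$, the remainder of $G$ on division by $R$ is written $G\bmod R$.

Consider an analytic system $\dot x=f(x,y)$ with piecewise continuous input $y$ and analytic output $h(x,y)$. Let $L_y$ be the Lie derivative along $f(\cdot,y)$. Let $\mathcal H$ be the set of functions $L_{y_j}\cdots L_{y_1}h_i(\cdot,y_0)$, $j\ge0$, and put
$$K(x):=\bigcap_{\varphi\in\mathcal H}\ker d\varphi(x).$$
The *rank condition* at $x$ is $K(x)=\{0\}$. We write $x\sim x'$ if every input gives the same output from both states while both solutions exist. We use four standard facts; for the first two see [15], [16].

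- **(P1)** We have $x\sim x'$ if and only if all $\varphi\in\mathcal H$ agree at $x$ and $x'$. Likewise, $\omega\in K(x)$ if and only if the initial variation $\omega$ causes no output variation along any input. In both tests it suffices to look near $t=0$ and to use the polynomial inputs with rational coefficients, or those with one prescribed finite jet at $t=0$. Indeed, their outputs are analytic in $t$, and either family approximates any input boundedly and almost everywhere.
- **(P2)** Solutions under a common input preserve $\sim$ and the common zero set of $\mathcal H$. Variations carry $K(x(0))$ into $K(x(t))$. For constant inputs, all this also holds backwards in time.
- **(P3)** For a family of analytic vector fields, each point lies on a connected analytic submanifold whose tangent spaces are the values of the generated Lie algebra [17]. We call a small piece of it a *local orbit*. Its points are joined by forward and backward flows of the family.
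- **(P4)** A decreasing sequence of common zero sets of analytic functions on $\mathbb R^l$ is eventually constant on each compact set [18].

## III. Motivation and problem formulation

### A. Plant and controller models

The plant is
$$\dot x_p=f_0(x_p)+Bu,\qquad z=Cx_p,\qquad y=z+a,\tag{1}$$
where $x_p\in\mathbb R^{n_p}$, $n_p\ge2$, $B$ has full column rank, $C\ne0$, and $a$ is the attack signal. We take $f_0=F+g$. Here $F$ is a homogeneous polynomial field of degree $d\ge2$, and $g$ is analytic with $g(0)=0$ and $|Dg(p)|=o(|p|^{d-1})$ as $|p|\to\infty$. The plant is *polynomial* if $g$ is a polynomial of degree less than $d$. Its *poles* are the eigenvalues of $A:=Df_0(0)$.

The controller is
$$\dot x_c=f_c(x_c,y),\qquad u=\kappa(x_c,y),\qquad x_c\in\mathbb R^{n_c},\tag{2}$$
where $f_c$ and $\kappa$ are analytic and vanish at the origin. Put $x=(x_p,x_c)$ and $n=n_p+n_c$.

**Assumption 1 (Admissible controller).**

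1. For $a=0$ the origin is asymptotically stable, with region of attraction $\mathcal A$.
2. System (2), with input $y$ and output $u$, satisfies the rank condition at $x_c=0$. □

The second item holds if the linearised controller is observable. A controller is *responsive* if its linearisation has a nonzero transfer function.

### B. Adversary model and objectives

As in [1], the adversary knows both models, reads $z$ and sets $y$, but knows neither $u$ nor $x(0)$. It thus experiments on the *probed system*
$$\dot x=f(x,y):=\begin{pmatrix}f_0(x_p)+B\kappa(x_c,y)\\ f_c(x_c,y)\end{pmatrix},\qquad z=Cx_p.\tag{3}$$
From now on $K$ and $\sim$ refer to (3). Since the unattacked loop converges, the estimate $\hat x=0$ is asymptotically correct. We therefore ask for exact reconstruction in finite time.

**Definition 1.** Distinct states $x,x'\in\mathcal A$ are *twins* if $x\sim x'$. □

**Definition 2.** The loop is *robustly observable* if, for each compact $\mathcal C\subset\mathcal A$, there are an integer $q$, a time $t^*>0$, a polynomial probe $y^*$ and a map $\Psi$ with the following properties. For $x(0)\in\mathcal C$, the solution of (3) with $y=y^*$ exists on $[0,t^*]$ and
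$$x(t)=\Psi(Y(t),Y^*(t)),\qquad Y=(z,\dots,z^{(q)}),\quad Y^*=(y^*,\dots,y^{*(q)}).$$
Moreover, $\Psi$ is Lipschitz in $Y$, uniformly in $Y^*$. □

This is [1, Definition 2] with a linear modulus, and with $t^*$ allowed to depend on $\mathcal C$. It excludes twins. The probe can be shortened until the state stays in a compact subset of $\mathcal A$, so that the loop remains bounded.

**Objective 1.** Choose an admissible controller with as many mutual twins as possible. □

**Example 1.** The plant
$$\dot x_1=x_2+\epsilon x_1x_2+u,\qquad \dot x_2=x_1-x_2+\epsilon x_1^2,\qquad z=x_1$$
has an unstable pole and a zero at $-1$. The controller $\dot x_c=-x_c+2y$, $u=-x_c-y$ is admissible, with closed-loop eigenvalues $-1$ and $-1\pm i$. Without an attack, all states on the line $x_1=0$, $x_2=x_c$ give $z\equiv0$, so listening alone fails. For $\epsilon=0$ these states are twins. For every $\epsilon\ne0$, *every* admissible controller gives a robustly observable loop (Appendix G). □

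## IV. The loop can be desynchronised

Let $M$ and $M_c$ be local orbits of the origin for (3) and (2). The Lie algebra of (3) projects onto that of (2). After shrinking $M$, the projection $M\to M_c$ is therefore a submersion. Let $e$ be the dimension of its fibres.

**Definition 3.** The loop *can be desynchronised* if $e=n_p$. □

In this case $M$ contains $(p,0)$ for all small $p$. The space $T_0M$ contains the range of $\partial_yf(0,0)$ and is invariant under $\partial_xf(0,0)$. Hence the loop can be desynchronised whenever the linearisation of (3) is controllable.

Our condition on the plant involves only its leading term.

**Definition 4.** The triple $(F,B,C)$ has *no polynomial zeros* if, for each $N$, there is a solution $\xi:[0,\tau]\to\mathbb R^{n_p}$ of $\dot\xi=F(\xi)$ such that
$$\dot\zeta=DF(\xi)\zeta+Bv,\qquad C\zeta\equiv0,\tag{4}$$
with $v$ a polynomial of degree at most $N$, forces $\zeta\equiv0$ and $v=0$. □

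**Proposition 1.** Suppose that $(F,B,C)$ has no polynomial zeros, the controller is admissible, and the loop can be desynchronised. Then the loop is robustly observable. □

The proof rests on two lemmas.

**Lemma 1.** Under Assumption 1, if $K(0)=\{0\}$ then the loop is robustly observable. □

**Lemma 2.** Suppose that $(F,B,C)$ has no polynomial zeros. Let $u$ be an analytic input germ at $t=0$, and let $\mathcal V$ be a finite-dimensional space of such germs. For almost every $p$, along the solution of (1) from $p$ with input $u$, the conditions
$$\dot\zeta=Df_0(x_p)\zeta+Bv,\qquad v\in\mathcal V,\qquad C\zeta=0\ \text{ near }t=0$$
force $\zeta(0)=0$ and $v=0$. □

*Proof of Proposition 1.* Apply a polynomial probe with rational coefficients, starting from $(p,0)$. The controller produces an analytic germ $u$. The variations of $u$ caused by varying $x_c(0)$ form a space $\mathcal V$ of dimension at most $n_c$. Since the probe overwrites the sensors, neither $u$ nor $\mathcal V$ depends on $p$.

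There are countably many such probes. We can thus choose $(p,0)\in M$ for which Lemma 2 applies to all of them. If $(\zeta_0,\omega)\in K(p,0)$, then $\zeta_0=0$, and $\omega$ causes no variation of $u$ under any of these probes. By (P1) and Assumption 1, $\omega=0$. Thus $K(p,0)=\{0\}$, and (P2) and (P3) give $K(0)=\{0\}$. Lemma 1 completes the proof. ∎

The condition on the plant is generic, even with one sensor and $n_p$ actuators.

**Lemma 3.** Fix $C\ne0$. For almost every $F$, the triple $(F,B,C)$ has no polynomial zeros for every $B$ of full column rank. □

## V. The loop *cannot* be desynchronised

By Proposition 1, the designer must prevent desynchronisation. We now determine what this requires when there is one actuator, so that $B=b$ is a vector.

**Definition 5** (cf. [13]). Two vector fields are *interpolating* if the Lie algebra they generate takes arbitrary prescribed values on any finite set of points. □

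**Proposition 2.** Suppose that $(f_0,b)$ is interpolating, the controller is admissible, and the loop cannot be desynchronised. Then, near the origin, $M$ is a graph $x_p=\Pi(x_c)$ over $M_c$, and the plant has no pole with positive real part. □

On $M$, the function $\Pi(x_c)$ is thus an exact copy of the plant state, whatever the sensors report. The proof uses the following lemma.

**Lemma 4.** Let $X_y$ be analytic vector fields on an analytic manifold $\mathcal M$, and let $\Theta:\mathcal M\to\mathbb R^l$ be analytic. Suppose that
$$D\Theta\,X_y=W_0\circ\Theta+c_y\,W_1\circ\Theta,$$
where the $c_y$ are analytic scalar functions, and the analytic fields $W_0,W_1$ generate a Lie algebra of full rank on $\Theta(\mathcal M)$. If $\Theta$ is nowhere a submersion, then on some nonempty open set all functions $L_{X_{y_j}}\cdots L_{X_{y_1}}c_{y_0}$ are independent of $y_0,\dots,y_j$. □

*Proof of Proposition 2.* Suppose that $0<e<n_p$, and take $N>n_c$. Let $\mathcal M$ consist of the tuples $(x_c,p_1,\dots,p_N)$ with distinct $p_i$ and $(p_i,x_c)\in M$. It is a nonempty manifold, and
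$$\dim\mathcal M\le n_c+N(n_p-1)<Nn_p.$$
The dynamics of one controller driving $N$ plants are tangent to $\mathcal M$. Apply Lemma 4 with $\Theta=(p_1,\dots,p_N)$, with $W_0$ and $W_1$ the $N$-fold copies of $f_0$ and $b$, and with $c_y=\kappa(x_c,y)$.

It follows that the functions $L_{y_j}\cdots L_{y_1}\kappa(\cdot,y_0)$ are independent of the $y_i$ on an open subset of $M_c$. By analyticity this holds on all of $M_c$. Taking every $y_i=0$ shows that they vanish at $x_c=0$. By (P2) and (P3), $\kappa(\cdot,y)=0$ on $M_c$ for all $y$. All fields of (3) are then tangent to $\{0\}\times M_c$, which contradicts $e>0$. Hence $e=0$ and $M$ is locally a graph.

Let $J$ be the Jacobian of the unattacked loop at the origin. It leaves invariant both $E_0=T_0M$ and $E=\mathbb R^{n_p}\times T_0M_c$, and $E=E_0\oplus(\mathbb R^{n_p}\times\{0\})$. Moreover,
$$J(p,0)=(Ap,0)+\partial_yf(0,0)Cp,$$
and the last term lies in $E_0$. So $J$ induces $A$ on $E/E_0$. Every pole is therefore an eigenvalue of $J$, and stability gives the claim. ∎

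The hypothesis on the plant is again generic.

**Lemma 5.** Fix $l\ge2$ and a nonzero $b\in\mathbb R^l$. For almost every homogeneous field $F$ of degree $d$ on $\mathbb R^l$, the pair $(F+g,b)$ is interpolating for all polynomial $g$ of degree less than $d$. □

## VI. Main results

We now count twins for polynomial plants with one actuator, one sensor and $Cb\ne0$. Put $m=n_p-1$. After a linear change of coordinates and a scaling of $u$, the plant reads
$$\dot z=f_z(z,\eta)+u,\qquad \dot\eta=f_\eta(z,\eta),\qquad\eta\in\mathbb R^m.\tag{5}$$
Its *zeros* are the eigenvalues of $Z:=\partial_\eta f_\eta(0)$. Let $\beta:=\partial_zf_\eta(0)$, and let $c\in\mathbb R^m$ be the coefficient of $z^d$ in $f_\eta$.

### A. How much can be hidden

**Proposition 3.** Let (5) have $m_-$ zeros in the closed left half-plane, counted with multiplicity, and let the controller be admissible.

(a) We have $\dim K(0)\le m_-$.

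(b) Suppose that $m_-<m$, the controller is responsive, and $(f_\eta(0,\cdot),c)$ is interpolating. Then any $k$ mutual twins satisfy $k\le n_c/m+1$. □

*Proof.* (a) Along any probe, a variation starting in $K(0)$ satisfies
$$\delta z=0,\qquad\delta\dot\eta=\partial_\eta f_\eta\,\delta\eta,\qquad\delta u=-\partial_\eta f_z\,\delta\eta.$$
If $\delta\eta(0)=0$, then $\delta u=0$ for all probes, so $\delta x_c(0)=0$ by Assumption 1. The projection of $K(0)$ to the $\delta\eta$ coordinates is thus injective. By (P2), $K(0)$ is invariant under $\partial_xf(0,0)$, which agrees with $J$ there. The projection intertwines this map with $Z$. Since $J$ has no eigenvalue with positive real part, (a) follows.

(b) There is an open neighbourhood $\mathcal N\subset\mathcal A$ of the origin with three properties.

1. We have $\dim K\le m-1$ on $\mathcal N$, by (a) and upper semicontinuity.
2. Twins in $\mathcal N$ have different $\eta$. Otherwise they would share $z$, $\eta$ and hence $u$ under all probes. The controller's rank condition would then force them to coincide.
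3. For some fixed $y_0,\dots,y_j$, we have $L_{y_j}\cdots L_{y_0}z\ne L_0^{j+1}z$ throughout $\mathcal N$. Indeed, the linearisation of (3) has a nonzero transfer function, so some probe gives a nonzero output from the origin. By (P2), some function in $\mathcal H$ is nonzero at the origin, whereas every $L_0^{j+1}z$ vanishes there.

By running the unattacked loop, we may assume that the twins $x^1,\dots,x^k$ lie in $\mathcal N$. Let $\mathcal M\subset\mathcal N^k$ be a local orbit of this tuple for $k$ copies of (3) with a common probe. By (P2), all points of $\mathcal M$ are tuples of mutual twins.

Apply Lemma 4 with $\Theta=(z,\eta^1,\dots,\eta^k)$ and
$$W_0=(0,f_\eta(z,\eta^1),\dots,f_\eta(z,\eta^k)),\qquad W_1=\partial_z,\qquad c_y=L_yz(x^1).$$
On each slice $z=\text{const}$, the fields $\mathrm{ad}_{W_1}^iW_0$ span the $k$-fold copies of all coefficients of $f_\eta$ as a polynomial in $z$. These include $f_\eta(0,\cdot)$ and $c$, so property 2 gives full rank. By property 3, $\Theta$ is a submersion at some point.

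At that point, the tangent vectors with $\delta x^1=0$ have codimension at most $n$. Each of them satisfies $\delta x^i\in K(x^i)$, because $\varphi(x^i)=\varphi(x^1)$ on $\mathcal M$ for all $\varphi\in\mathcal H$. Property 1 now gives
$$1+km\le\dim\mathcal M\le n+(k-1)(m-1),$$
so $k\le n-m$. Every family of mutual twins is therefore finite.

Consequently the projection of $\mathcal M$ to $x^1$ has finite fibres, and the constant rank theorem gives $\dim\mathcal M\le n$. Hence $1+km\le n_c+m+1$, as claimed. ∎

### B. Controllers that hide

**Assumption 2.** The $2n_p-1$ poles and zeros of (5) are linearly independent over $\mathbb Q$. □

The poles and zeros are then distinct and lie off the imaginary axis. As no pole is a zero, the Hautus test shows that $(A,C)$ is observable and $(Z,\beta)$ is controllable.

**Proposition 4.** Let $A$ be Hurwitz and let Assumption 2 hold.

(a) If $Z$ is Hurwitz, some admissible responsive controller of order $n_p$ has an $m$-dimensional family of mutual twins.

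(b) Let $m\ge2$ and let $\mu<0$ be a real zero. For almost every choice of the nonlinear coefficients of $f_\eta$ and every $k\ge2$, some admissible responsive controller of order $km+1$ has $k$ mutual twins. □

Part (a) uses an ordinary internal model. For (b), the controller follows $k$ candidate values of $\eta$ and stabilises all of them through one signal $z$. Separate copies would not work, because their differences would have uncontrollable unstable modes. We store instead a polynomial curve through the candidates.

Write $\eta=(s,w)\in\mathbb R\times\mathbb R^{m-1}$ so that $Z=\mathrm{diag}(\mu,Z_w)$, and split $f_\eta=(f_s,f_w)$ and $\beta=(\beta_s,\beta_w)$ accordingly. The controller stores:

- two scalars $\hat z$ and $\hat s$;
- a monic polynomial $Q(s)$ of degree $k-1$;
- an $\mathbb R^{m-1}$-valued polynomial $P(s)$ of degree at most $k-1$.

These make $km+1$ states. Define $\hat x=(\hat z,\hat s,P(\hat s))$ and
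$$R=(s-\hat s)Q,\qquad V=f_s(\hat z,s,P(s)),\qquad G=f_w(\hat z,s,P(s))-P'(s)V.$$
The controller is
$$\begin{aligned}
&\dot{\hat z}=\nu,\qquad\dot{\hat s}=V(\hat s),\qquad\dot Q=-(Q'V\bmod Q),\qquad\dot P=G\bmod R,\\
&u=\nu-f_z(\hat x),\qquad\nu=\Lambda\chi-y,\qquad\chi=(\hat z,\ R-s^k,\ P-P_*),
\end{aligned}\tag{6}$$
where $\Lambda$ is a linear functional. The right-hand sides are polynomial in the controller's states.

**Lemma 6.** Under the hypotheses of Proposition 4(b), and for almost every choice of the nonlinear coefficients, the following holds for every $k\ge2$. There are $P_*=O(s^2)$ and $\Lambda$ for which (6) is admissible, with $x_c=(\hat z,\hat s,Q-s^{k-1},P-P_*)$. □

*Proof of Proposition 4.* (a) Take $\dot{\hat x}=f_0(\hat x)+bu$ and $u=-f_z(\hat x)-y$. In the coordinates $(x_p-\hat x,\hat z,\hat\eta)$, the matrix $J$ is block triangular with blocks $A$, $-1$ and $Z$. Output injection turns the linearised controller into the observable pair $(A,-CA)$. The controller is thus admissible. If $x_p(0)=\hat x(0)$, then $x_p\equiv\hat x$ and $\dot z=-y$ under any probe. So all small states $(p,p)$ with the same $Cp$ are twins.

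(b) Since $R(\hat s)=0$, we have
$$\tfrac{d}{dt}P(\hat s)=G(\hat s)+P'(\hat s)V(\hat s)=f_w(\hat x).$$
Hence $\hat x$ obeys (5) with the true input $u$, and the set $x_p=\hat x$ is invariant under all probes. Also,
$$R'V=QV+(s-\hat s)Q'V\equiv V(\hat s)Q-(s-\hat s)\dot Q\pmod R,$$
which gives
$$\dot R=-(R'V\bmod R).\tag{7}$$
Thus $\chi$ obeys a closed system driven by $y$. This system does not depend on which root of $R$ is $\hat s$.

Choose $R$ with $k$ distinct small real roots $s_i$. For each $i$, start the controller at $(\hat z,\hat s,Q,P)=(0,s_i,R/(s-s_i),P_*)$ and the plant at $\hat x$. These $k$ states lie in $\mathcal A$ and share $\chi$. They therefore give the same $z=\hat z$ under every probe.

Both controllers are responsive, since $\partial u/\partial y=-1$. ∎

**Remark 1.** These twins have distinct controller states, but they require the synchronised start $\hat x(0)=x_p(0)$. For a plant without polynomial zeros, the proof of Proposition 1 gives $K(p,0)=\{0\}$ for almost every $p$, under any admissible controller. By analyticity, the rank condition then holds at almost every state. □

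### C. Classification

**Theorem 1.** Fix $n_p\ge2$, $d\ge2$, $C\ne0$ and $B$ of full column rank. For almost every $F$, every $g$ as in Section III-A and every admissible controller, the loop is robustly observable in each of the following cases:

(i) the linearisation of (3) at the origin is controllable;

(ii) the plant is polynomial, has one actuator, and has a pole with positive real part. □

*Proof.* Case (i) follows from Lemma 3 and Proposition 1. In case (ii), Lemma 5 and Proposition 2 show that the loop can be desynchronised, so the same results apply. ∎

**Theorem 2.** Fix $n_p\ge2$ and $d\ge2$. For almost every polynomial plant (5) of degree $d$, the following hold.

(i) If the plant has an unstable pole or no stable zero, then every admissible controller gives a robustly observable loop. In particular, there are no twins.

(ii) If all poles and zeros are stable, then some admissible responsive controller of order $n_p$ has an $(n_p-1)$-dimensional family of mutual twins.

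(iii) Suppose that all poles are stable and that there are both stable and unstable zeros. Let $k^*(n_c)$ be the largest number of mutually indistinguishable states in $\mathcal A$, over all admissible responsive controllers of order at most $n_c$. Then
$$k^*(n_c)\le\left\lfloor\frac{n_c}{n_p-1}\right\rfloor+1.$$
If some stable zero is real, then also
$$k^*(n_c)\ge\left\lfloor\frac{n_c-1}{n_p-1}\right\rfloor.\qquad\square$$

*Proof.* The map from $A$ to the characteristic polynomials of $A$ and $Z$ is polynomial. It is onto all monic pairs of degrees $n_p$ and $m$: take $(Z,\beta)$ in controllable canonical form and vary the first row of $A$. Each nontrivial rational relation among the roots confines the pair to a proper algebraic set. So Assumption 2 holds for almost every plant.

By Lemmas 3, 5 and 6 and Fubini's theorem, the other generic hypotheses also hold almost everywhere. Each is a countable family of semialgebraic rank conditions. In case (iii), Lemma 5 is applied to $(f_\eta(0,\cdot),c)$ with $l=m\ge2$.

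Now (i) follows from Theorem 1(ii), or from Proposition 3(a) and Lemma 1. Part (ii) is Proposition 4(a). Part (iii) follows from Propositions 3(b) and 4(b). The static controller $u=-\epsilon y$, with small $\epsilon\ne0$, covers the cases in which the lower bound is at most one. ∎

## VII. Conclusion and future work

For generic single-input polynomial plants with an unstable pole, the robust observability assumed in [1] holds for every admissible analytic controller. For generic stable scalar plants of relative degree one, the zeros govern how much can be hidden.

When the zeros are mixed and no stable zero is real, we have proved only the upper bound. The count for higher relative degree and the case of nonanalytic controllers remain open. So does the extent to which a designer can enlarge the Lipschitz constant of $\Psi$, which is what matters under measurement noise.

## Appendix

### A. Proof of Lemma 1

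Some $n$ functions in $\mathcal H$ form a chart near the origin. In that neighbourhood there are no twins and $K=\{0\}$. Twins in $\mathcal A$ generate the same unattacked signal $y$, remain twins, and enter this neighbourhood. So there are no twins in $\mathcal A$. In the same way, (P2) gives $K=\{0\}$ on $\mathcal A$.

The rest follows Sussmann's argument [7]. Let $\mathcal C'\subset\mathcal A$ be a compact neighbourhood of $\mathcal C$. For an input jet $\sigma$ of order $q$, let $Y_\sigma(x)$ be the output jet of order $q$. Let $E_\sigma$ be the disjoint union of
$$\{(x,x')\in\mathcal C'\times\mathcal C':Y_\sigma(x)=Y_\sigma(x')\}\quad\text{and}\quad\{(x,\omega):x\in\mathcal C',\ |\omega|=1,\ DY_\sigma(x)\omega=0\}.$$
Extending $\sigma$ can only shrink $E_\sigma$. By (P1), any point of $E_\sigma$ other than a pair $(x,x)$ is removed by some extension. By (P4), finitely many extensions give a jet $\sigma$ for which $E_\sigma$ is the diagonal.

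There is then a constant $L_\Psi$ such that
$$|x-x'|\le L_\Psi|Y_{\sigma'}(x)-Y_{\sigma'}(x')|$$
for all $x,x'\in\mathcal C'$ and all $\sigma'$ near $\sigma$. Otherwise a sequence of counterexamples would yield, in the limit, a distinct pair or a unit tangent vector in $E_\sigma$.

Extend the inverse of each $Y_{\sigma'}|_{\mathcal C'}$ componentwise to an $L_\Psi$-Lipschitz map $\Psi(\cdot,\sigma')$, and set $\Psi=0$ for the other jets. Let $y^*$ be the Taylor polynomial of $\sigma$. For small $t^*$, solutions from $\mathcal C$ stay in $\mathcal C'$ and $Y^*(t)$ stays near $\sigma$. ∎

### B. Proof of Lemma 2

The Taylor coefficients of $C\zeta$ at $t=0$ are linear in $(\zeta(0),v)$ and analytic in $p$. If this linear map is injective for one $p$, one of its maximal minors is a nonzero analytic function of $p$. It therefore suffices to find one $p$.

By Gaussian elimination, $\mathcal V$ has a basis $v_j(t)=t^{k_j}(c_j+O(t))$ whose leading terms $t^{k_j}c_j$ are linearly independent. Take $\xi$ from Definition 4, with $N\ge k_j$ for all $j$. Put $r=d-1$ and $p=\xi(0)/\epsilon$, and set
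$$\xi_\epsilon(\theta)=\epsilon x_p(\epsilon^r\theta),\qquad\zeta_\epsilon(\theta)=\zeta(\epsilon^r\theta),\qquad v=\sum_j\gamma_j\epsilon^{-r(k_j+1)}v_j.$$
With $g_\epsilon=\epsilon^dg(\cdot/\epsilon)$, we obtain
$$\begin{aligned}
\xi_\epsilon'&=(F+g_\epsilon)(\xi_\epsilon)+\epsilon^dBu(\epsilon^r\theta),\\
\zeta_\epsilon'&=D(F+g_\epsilon)(\xi_\epsilon)\zeta_\epsilon+B\sum_j\gamma_j\theta^{k_j}\big(c_j+O(\epsilon^r)\big).
\end{aligned}$$
The growth condition gives $g_\epsilon\to0$ in $C^1$ on compact sets as $\epsilon\downarrow0$. Hence $\xi_\epsilon\to\xi$ uniformly on $[0,\tau]$. The linear maps $(\zeta(0),\gamma)\mapsto C\zeta_\epsilon|_{[0,\tau]}$ then converge in norm to the corresponding map for (4), which is injective. Their domain is finite-dimensional, so they are injective for small $\epsilon$. Since $C\zeta$ is analytic in $t$, the map to its Taylor coefficients is injective too. ∎

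### C. Proof of Lemma 3

It suffices to treat $B=I$. Put $l=n_p$ and $r=d-1$, and choose coordinates in which one row of $C$ is $e_l^\top$. For fixed $N$ and a fixed initial value of $\xi$, the Taylor coefficients of $\zeta_l$ are linear in the initial value of $\zeta$ and in $v$. They are polynomial in $F$. It is thus enough to give one $F$ and one solution that work for all $N$.

Let $1,\alpha_2,\dots,\alpha_l$ be real and linearly independent over $\mathbb Q$. Below, $i$ ranges over $1<i<l$. Take
$$F_1=-\xi_1^d/r,\qquad F_i=\alpha_i\xi_1^r\xi_i,\qquad F_l=\alpha_l\xi_1^r\xi_l+\xi_1^{r-1}\sum_i\xi_i^2.$$
After a shift of time to $[1,2]$, a solution is
$$\xi_1=t^{-1/r},\qquad\xi_i=t^{\alpha_i},\qquad\xi_l=t^{\alpha_l}+\sum_i\frac{t^{2\alpha_i+1/r}}{2\alpha_i+1/r-\alpha_l}.$$
For polynomial $v$, the component $\zeta_1$ is a polynomial plus a multiple of $t^{-1-1/r}$. Also,
$$\zeta_i=P_i(t)+t^{\alpha_i}\Big(\gamma_i+\alpha_ir\int t^{-1+1/r}\zeta_1\,dt\Big),$$
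where $P_i$ is a polynomial and $\gamma_i$ is a constant. The integral is a sum of rational powers of $t$, with no logarithm. If $\zeta_l\equiv0$, then
$$\Big(\alpha_lr\xi_1^{r-1}\xi_l+(r-1)\xi_1^{r-2}\sum_i\xi_i^2\Big)\zeta_1+2\xi_1^{r-1}\sum_i\xi_i\zeta_i+v_l=0.$$
The exponents of $t$ here fall into the distinct classes $0$, $\alpha_i$, $2\alpha_i$ and $\alpha_l$ modulo $\mathbb Q$. The terms of each class must vanish separately. The class $\alpha_l$ gives $\zeta_1=0$. The classes $\alpha_i$ and $2\alpha_i$ then give $P_i=0$ and $\gamma_i=0$. So $\zeta\equiv0$, and hence $v=0$. ∎

### D. Proof of Lemma 4

Take a small open set $U$ on which $\Theta$ has constant rank, so that $S=\Theta(U)$ is a submanifold of positive codimension. If $W_1$ were tangent to $S$ everywhere, then $W_0$ and all brackets would be too, contradicting full rank. We can therefore shrink $U$ so that $W_1$ is nowhere tangent to $S$.

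At each point of $S$, exactly one scalar $\gamma$ then makes $W=W_0+\gamma W_1$ tangent to $S$. So $c_y=\gamma\circ\Theta$ on $U$ for all $y$, and $\gamma$ is analytic. It follows that
$$L_{X_{y_j}}\cdots L_{X_{y_1}}c_{y_0}=(L_W^j\gamma)\circ\Theta,$$
which does not depend on the $y_i$. ∎

### E. Proof of Lemma 5

Choose coordinates with $b=e_1$. We first show that almost every $F$ satisfies:

1. the iterates $b,F(b),F(F(b)),\dots$ span $\mathbb R^l$;
2. the iterated commutators of the matrices $DF(e_i)$ span $\mathfrak{sl}_l$;
3. $\operatorname{tr}DF(e_1)\ne0$;
4. $\partial_1^{d-2}F$ and its iterated brackets with linear fields span all homogeneous quadratic fields.

Each is a rank condition on a matrix that is polynomial in $F$, so one example for each suffices. The field $\sum_ix_i^de_{i+1}$, with indices modulo $l$, satisfies 1 and 2. The field $x_1^de_1$ satisfies 3. It also satisfies 4, because the span in question is invariant under linear coordinate changes near the identity. That span thus contains $\ell(x)^2w$ for an open set of linear forms $\ell$ and vectors $w$, and these fields span all homogeneous quadratic fields.

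Let $\mathfrak g$ be generated by $F+g$ and $b$. If a constant field $v$ lies in $\mathfrak g$, so does $\mathrm{ad}_v^d(F+g)=d!\,F(v)$. By 1, $\mathfrak g$ contains all constant fields. Next, $\mathrm{ad}_v^{d-1}(F+g)$ equals $(d-1)!\,DF(v)x$ plus a constant. By 2 and 3, $\mathfrak g$ contains all linear fields. By 4, it contains all quadratic fields.

If $\ell(v)=0$ and $\ell(w)=1$, then $[\ell^2w,\ell^jv]=j\ell^{j+1}v$. So $\mathfrak g$ contains $P(\ell(x))v$ for every polynomial $P$.

Given finitely many points, choose $\ell$ to separate them. Lagrange interpolation produces any $v\in\ker\ell$ at one point and zero at the others. The kernels of two non-proportional separating forms span $\mathbb R^l$, which finishes the proof. ∎

### F. Proof of Lemma 6

*Equilibrium.* Let $\hat z=0$ and $P=\sum_{j=2}^{k-1}P_js^j$. The coefficients of $1$ and $s$ in $G$ vanish. For $2\le j<k$, the coefficient of $s^j$ is $(Z_w-j\mu I)P_j$ plus terms involving only lower coefficients. By Assumption 2, we can solve recursively for a polynomial $P_*$ with $G\equiv0\pmod{s^k}$. Write $V_*=\mu s+O(s^2)$ and $G_*$ for the resulting $V$ and $G$. Since $s$ divides $V_*$, the point $x_c=0$ is an equilibrium for $y=0$.

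*Linearisation.* Put $\pi=\delta P$ and $\varrho=\delta R=s\,\delta Q-\hat ss^{k-1}$, so that $\varrho\in\operatorname{span}\{s,\dots,s^{k-1}\}$. The linearised controller has coordinates $\hat s$ and $\chi=(\hat z,\varrho,\pi)$. From (6) and (7),
$$\begin{aligned}
\dot{\hat z}&=\nu,\qquad\dot{\hat s}=\mu\hat s+\beta_s\hat z,\\
\dot\varrho&=\big[k\varrho V_*/s-\varrho'V_*-k\beta_s\hat zs^{k-1}\big]\bmod s^k,\\
\dot\pi&=\big[(\partial_wf_w-P_*'\partial_wf_s)\pi-\pi'V_*-\varrho\,G_*/s^k+(\partial_zf_w-P_*'\partial_zf_s)\hat z\big]\bmod s^k,
\end{aligned}\tag{8}$$
with the partial derivatives evaluated at $(0,s,P_*(s))$. The $(\varrho,\pi)$-system, with input $\hat z$, is block triangular in the monomial basis. Its eigenvalues are
$$j\mu\quad(1\le j<k),\qquad\lambda-j\mu\quad(0\le j<k,\ \lambda\in\operatorname{spec}Z_w).$$
They are distinct by Assumption 2.

*Stability.* We claim that, generically, all modes $\lambda-j\mu$ are controllable from $\hat z$. Diagonalise $Z_w$ over $\mathbb C$. The state matrix is then triangular, with a fixed diagonal of distinct entries. Its left eigenvectors, normalised by their diagonal component, are therefore polynomial in the nonlinear coefficients of $f_\eta$. So are their products with the input vector, and one example proves the claim.

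Take $f_s=\mu s+\beta_sz+s^2$ and $f_w=Z_ww+\beta_wz(1+s)$. Then $P_*=G_*=0$, and the coefficients of $\pi$ satisfy
$$\dot\pi_j=(Z_w-j\mu I)\pi_j+\begin{cases}\beta_w\hat z,&j=0,1,\\-(j-1)\pi_{j-1},&j\ge2.\end{cases}$$
This chain is controllable, because $(Z_w,\beta_w)$ is controllable and the eigenvalues are distinct. The claim follows, simultaneously for the countably many $k$.

The remaining modes $j\mu$ are stable, so the $\chi$-system is stabilisable from $\nu$. Without an attack, $\nu=\Lambda\chi-\hat z-C(x_p-\hat x)$. In the coordinates $(x_p-\hat x,\chi,\hat s)$, the matrix $J$ is block triangular. Its blocks are $A$, the $\chi$-system under $\nu=\Lambda\chi-\hat z$, and $\mu$. Hence $J$ is Hurwitz for a nonempty open set of gains $\Lambda$.

*Observability.* Set $y=0$ and replace $\nu$ in (8) by $\nu-u$. This output injection preserves observability and gives a state matrix that is independent of $\Lambda$. Under it, $\hat x=(\hat z,\hat s,\pi_0)$ obeys $\dot{\hat x}=A\hat x$. Its eigenvalues are the poles together with $j\mu$ and $\lambda-j\mu$ for $1\le j<k$. They are all distinct.

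An eigenvector with $\chi=0$ would have $\hat s\ne0$. Its eigenvalue would then be both $\mu$ and a pole, which is impossible. So on each eigenvector the output $u=\Lambda\chi-Df_z(0)\hat x$ is a nonconstant affine function of $\Lambda$. Almost every stabilising $\Lambda$ thus makes the linearised controller observable. ∎

### G. Verification of Example 1

Definition 4 and conditions 1–4 of Appendix E are unchanged when $F$ is multiplied by $\epsilon\ne0$. So take $F=(x_1x_2,x_1^2)$.

Along $\xi=(1,1)/(1-t)$, equation (4) forces $\zeta_2$ to be constant and $v=-\zeta_2/(1-t)$. This is a polynomial only if $\zeta_2=0$. Hence there are no polynomial zeros.

Next, $F(e_1)=e_2$, $DF(e_1)=E_{12}+2E_{21}$ and $DF(e_2)=E_{11}$, where the $E_{ij}$ are the matrix units. This gives conditions 1–3. The bracket $[x_1\partial_1,F]=2x_1^2\partial_2$ separates the two monomials of $F$, and
$$[x_2\partial_1,x_1^2\partial_2]+2[x_1\partial_2,x_1x_2\partial_1]=x_1^2\partial_1.$$
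This gives condition 4. Since $\det A=-1$, the plant has an unstable pole, and Propositions 2 and 1 apply. ∎
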